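\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[The binomial law of a convex region]{On the median of the binomial law of a convex region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binomial random variable with integer mean is at most its mean with probability larger than $1/2$, and the Chv\'atal--Janson theorem tells when this probability is smallest. Binomial tail probabilities are the eigenvalues of the operator that concentrates polynomials of degree less than $n$ on a spherical cap. If the cap is replaced by another region of relative area $p$, one obtains a new law with mean $np$. We show that, for each $n$ and each convex region, its median is at most $np+C$, where $C$ is an absolute constant which we do not compute. This fails without convexity. In the planar limit, the number of eigenvalues above $1/2$ of the Gaussian localization operator of a bounded convex set is at most its trace plus $C$. The earlier uniform bounds had a multiple of the perimeter in place of $C$.
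\end{abstract}

\maketitle

\section{Introduction}

Let $B(n,p)$ be a binomial random variable and let $q_m=P(B(n,m/n)\le m)$ for $m\in\{0,\ldots,n\}$. Neumann (1966) proved that $q_m>1/2$, so that the median of $B(n,p)$ is always less than $np+1$. See also Jogdeo and Samuels (1968) for the link with an equation of Ramanujan. Chv\'atal conjectured that $q_m$ is least at the integer nearest to $2n/3$. This was proved by Janson (2021) for large $n$, and by Barabesi, Pratelli and Rigo (2023) for each $n\ge2$. The latter proof starts from the identity
\begin{equation}\label{order}
P(B(n,p)\ge k)=P(U_{(k)}\le p),
\end{equation}
where $U_{(k)}$ is the $k$th order statistic of $n$ independent uniform variables. We read \eqref{order} as the rotation invariant case of a geometric construction, and we ask what remains of Neumann's inequality when the symmetry is lost.

Let $M$ be the sphere of radius $\sqrt n/2$, with a stereographic coordinate $\zeta$ for which $|\zeta|=1$ is the equator. For a nonzero polynomial $f$ of degree less than $n$, let $Z_f$ be the random point of $M$ whose coordinate has density proportional to $|f(\zeta)|^2(1+|\zeta|^2)^{-n-1}$. If the Borel set $\Omega\subset M$ covers a fraction $p$ of the area, put
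\[
\lambda_k=\max_{\dim\mathcal V=k}\ \min_{0\ne f\in\mathcal V}P(Z_f\in\Omega),\qquad 1\le k\le n,
\]
where $\mathcal V$ ranges over linear spaces of such polynomials. The $\lambda_k$ are the eigenvalues of the concentration (or Berezin--Toeplitz) operator $T$ of $\Omega$, and their sum is $np$. Hence
\[
P(B(n,\Omega)\ge k)=\lambda_k
\]
defines a random variable $B(n,\Omega)$ with values in $\{0,\ldots,n\}$ and mean $np$. Its smallest quantile of order $1-\alpha$ is
\[
N_\alpha=\#\{k:\lambda_k>\alpha\},
\]
and we call $N_{1/2}$ its median. If $\Omega$ is a cap centred at $\zeta=0$, the monomials are eigenvectors of $T$, and for $f=\zeta^{k-1}$ the variable $|\zeta|^2/(1+|\zeta|^2)$ is distributed as $U_{(k)}$. Thus \eqref{order} says that $B(n,\Omega)$ is binomial when $\Omega$ is a cap.

By a \emph{convex region} we mean an intersection of one or more closed hemispheres with nonempty interior. Our main result is the following.

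\begin{thm}\label{main}
There is an absolute constant $C$ such that, for each $n\ge1$ and each convex region $\Omega$ of relative area $p$,
\[
i)\quad N_{1/2}\le np+C,\qquad\qquad ii)\quad P(B(n,\Omega)\le np)\ge\frac12-\frac{C}{\sqrt{np}}.
\]
\end{thm}

No smoothness is assumed, and $\Omega$ may be arbitrarily thin and may depend on $n$. Both inequalities fail without convexity, and the median of a convex region can lie below $np$ by a multiple of $\sqrt n$. Examples are given at the end of Section 3.

Theorem \ref{main} follows from a formula for the quantiles. Let $L$ be the length of $\partial\Omega$. At the boundary point with arc length parameter $s$, let $r(s)$ be the length of the chord of $\Omega$ normal to the boundary. It is defined for almost all $s$. With $\Phi$ the standard normal distribution function, put
\[
G_r(\xi)=\Phi(\xi+2r)-\Phi(\xi),\qquad r_\alpha=\Phi^{-1}\Big(\frac{1+\alpha}{2}\Big).
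\]
The function $G_r$ is symmetric and unimodal about $-r$, and its maximum exceeds $\alpha$ if and only if $r>r_\alpha$. In that case let $x_\alpha(r)$ be the larger root of $G_r(\xi)=\alpha$, and otherwise let $x_\alpha(r)=-r$. With $x_\alpha(\infty)=\Phi^{-1}(1-\alpha)$, this is a continuous function of $(\alpha,r)\in(0,1)\times[0,\infty]$.

\begin{thm}\label{quant}
For each $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, for each $n\ge1$, each convex region $\Omega$ and each $\alpha\in[\varepsilon,1-\varepsilon]$,
\[
\Big|N_\alpha-np-\frac1{2\pi}\int_0^Lx_\alpha(r(s))\,ds\Big|\le C_\varepsilon+\varepsilon\ell,
\]
where $\ell$ is the length of the set $\{s:|r(s)-r_\alpha|<\varepsilon\}$.
\end{thm}

So the remainder is bounded unless the width stays near one critical value along a long stretch of the boundary.

The numbers $\lambda_k$ occur in several contexts. The number of points of the spherical random matrix ensemble in $\Omega$ is distributed as a sum of independent Bernoulli variables with these parameters (see Hough et al., 2006). They also determine the entanglement entropy of integer quantum Hall states (Charles and Estienne, 2020). In the planar limit, where the Poisson law replaces the binomial one, $T$ becomes the time-frequency localization operator with Gaussian window of Daubechies (1988).

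\begin{cor}\label{cor}
$i)$ The Gaussian localization operator $T^0$ of a bounded convex subset of the plane has at most $\tr T^0+C$ eigenvalues larger than $1/2$, with $C$ as in Theorem \ref{main}.

$ii)$ Fix $\alpha\in(0,1)$ and a convex region of the unit sphere, and let $\Omega$ be its dilate in $M$. Then $N_\alpha=np+\frac{L}{2\pi}\Phi^{-1}(1-\alpha)+O(1)$ as $n\to\infty$.
\end{cor}

For time and band limiting to two intervals, Landau (1993) proved that the number of eigenvalues above $1/2$ differs from the trace by a bounded amount. For two-dimensional regions, the estimates known to us are of two kinds. The first kind is uniform in the region and rests on $\tr(T-T^2)$. It locates the median within a multiple of the perimeter (Abreu, Pereira and Romero, 2017, Marceca and Romero, 2023). The second kind concerns a fixed smooth region. The two-term Weyl laws of Oldfield (2015) in the plane, and of Charles and Estienne (2020) on compact K\"ahler manifolds, give the formula of Corollary \ref{cor} $ii)$ with remainder $o(\sqrt n)$. Halvdansson (2025) suggested reading the planar eigenvalues as a distribution function, and conjectured a Berry--Esseen rate for dilates of a fixed set. That conjecture fails for general compact sets (see \cite{PP}).

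Our proof compares $\Omega$, near each boundary point, with a strip. The usual comparison with a half-plane is not enough, since for long thin regions its total error is unbounded. For strips the total error is bounded by an absolute constant, because a convex curve meets almost every translate of itself at most twice. This gives the traces of smooth functions of $T$. We then pass to the counting function by means of a Sturm--Liouville problem on the boundary. The trial vectors are integrals of wave packets along a curve, a device known from semiclassical analysis (see Paul and Uribe, 1993).

\section{Notations and Preliminaries}

In this section $\Omega$ is a convex region, so that $L\le\pi\sqrt n$, and $n$ is larger than a suitable constant. The letters $C$ and $c$ denote positive constants which never depend on $n$, on $\Omega$ or on the points considered. The geodesic distance is $d$, the area element is $dw$, and $o$ is the point $\zeta=0$.

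Let $(e_j)_{j\ge0}$ be the canonical basis of $\ell^2$, and let $\|v\|_m^2=\sum_j(1+j)^m|v_j|^2$ for $m\in\mathbb Z$. We regard $\mathbb C^n$ as the span of $e_0,\ldots,e_{n-1}$, and we extend operators on $\mathbb C^n$ by zero. For $w\in M$ with coordinate $\zeta$, put
\[
k_w=(1+|\zeta|^2)^{-\frac{n-1}2}\sum_{j=0}^{n-1}\binom{n-1}{j}^{1/2}\bar\zeta^{\,j}e_j,
\qquad
T=\frac1\pi\int_\Omega\langle\,\cdot\,,k_w\rangle k_w\,dw.
\]
The same integral over $M$ is the identity of $\mathbb C^n$. If $f=\sum_j\binom{n-1}{j}^{1/2}v_j\zeta^j$, then $P(Z_f\in\Omega)=\langle Tv,v\rangle/\|v\|^2$. Hence the $\lambda_k$ are the eigenvalues of $T$, and $\tr T=np$.

The squared moduli of the entries of $k_w$ form a binomial law whose mean is comparable to $d(o,w)^2$. Its positive and negative moments give the second of the relations
\begin{equation}\label{coh}
|\langle k_w,k_{w'}\rangle|=\cos^{n-1}\frac{d(w,w')}{\sqrt n}\le e^{-d(w,w')^2/4},\qquad
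\|k_w\|_m\le C(1+d(o,w))^m.
\end{equation}
Each rotation $R$ is represented by a unitary operator $V$ of $\mathbb C^n$, unique up to a phase, such that $Vk_w$ is a multiple of $k_{Rw}$. The rotation by $\theta$ about $o$ is represented by $E(\theta)e_j=e^{-ij\theta}e_j$, a formula which we use on all of $\ell^2$. Inserting the above resolution of the identity and using \eqref{coh}, we get, for $m\ge0$,
\begin{equation}\label{decay}
|\langle Vv,v'\rangle|\le C(1+d(o,Ro))^{-m}\|v\|_{m+3}\|v'\|_{m+3}.
\end{equation}

On the open hemisphere about $o$ we use the gnomonic coordinate $z=x+iy$. It has the same argument as $\zeta$, and $|z|=\frac{\sqrt n}2\tan(2d(o,w)/\sqrt n)$. This chart maps great circles to lines, preserves convexity and increases lengths. On the disc $\Delta=\{|z|\le\sqrt n\}$ the spherical and Euclidean metrics are comparable, and they agree up to a relative error $O(|z|^2/n)$. We write $k_z$ for $k_w$.

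The planar model is the following (see Folland, 1989). Let $\mathsf ae_j=\sqrt j\,e_{j-1}$, $D(z)=\exp(\bar z\mathsf a^*-z\mathsf a)$ and $k_z^0=D(z)e_0$. Then $\|k^0_z\|_m\le C(1+|z|)^m$ for all $m$, and $\|D(z)v\|_m\le C(1+|z|)^m\|v\|_m$ for $m\ge0$. By means of Hermite functions we identify $\ell^2$ with $L^2(\mathbb R,d\xi)$, in such a way that $e_0=\sqrt{\Phi'}$, $e_1=-i\xi e_0$ and
\begin{equation}\label{schr}
D(z)g(\xi)=e^{-ix(\xi+y)}g(\xi+2y),\qquad E(\pi)g(\xi)=g(-\xi).
\end{equation}
For $m\ge0$ the norm $\|g\|_m$ is equivalent to $\sum_{j+l\le m}\|\xi^jg^{(l)}\|$. For the strip $S_r=\{0\le y\le r\}$, Fourier inversion in \eqref{schr} gives
\begin{equation}\label{strip}
\frac1\pi\int_{S_r}\langle g,k^0_z\rangle k^0_z\,dx\,dy=G_r\,g.
\end{equation}

The first lemma is a quantitative form of the contraction of spin coherent states (Arecchi et al., 1972).

\begin{lem}\label{contr}
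For $z\in\Delta$, let $D_n(z)$ represent the rotation which moves $o$ to $z$ along a great circle, with $D_n(z)e_0=k_z$. Then, for $m\in\mathbb Z$,
\[
\|D_n(z)v-D(z)v\|\le \frac Cn(1+|z|)^4\|v\|_3,\qquad
\|k_z-k_z^0\|_m\le \frac C{\sqrt n}(1+|z|)^{m+2}.
\]
\end{lem}

\begin{proof}
On $\mathbb C^n$ we have $D_n(z)=\exp(\bar\nu\mathsf a_n^*-\nu\mathsf a_n)$. Here $\mathsf a_ne_j=\sqrt{j(1-j/n)_+}\,e_{j-1}$, and $\nu$ has the argument of $z$ and modulus $d(o,z)$, so that $|\nu-z|\le C|z|^3/n$. Both $\|(\mathsf a_n-\mathsf a)v\|$ and $\|(\mathsf a_n^*-\mathsf a^*)v\|$ are at most $C\|v\|_3/n$, and so is the norm of the component of $v$ orthogonal to $\mathbb C^n$. By Duhamel's formula,
\[
\|D_n(z)v-D(\nu)v\|\le\frac Cn(1+|\nu|)\sup_{0\le u\le1}\|D(u\nu)v\|_3 .
\]
Since $\|D(\nu)v-D(z)v\|\le C|\nu-z|\,\|v\|_1$, the first bound follows. The second one follows from the first and from $\|v\|_m^2\le\|v\|_0\|v\|_{2m}$.
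\end{proof}

Let $\gamma:[0,L]\to\partial\Omega$ be the arc length parametrization, with $\Omega$ on the left. We consider only parameters at which the tangent exists. Let $R_s$ be the rotation which takes $o$ and the positive real direction to $\gamma(s)$ and $\gamma'(s)$. The \emph{chart at $s$} is the gnomonic chart composed with $R_s^{-1}$. In it, $\Omega$ is a convex subset of the upper half-plane, tangent to the real axis at $0$. Let $z(s,t)$ be the position of $\gamma(t)$ in this chart, and let $\theta(s,t)\in(-\pi,\pi]$ be the direction of the tangent there. Write $d_{st}=d(\gamma(s),\gamma(t))$ and
\[
\beta(s)=\frac1{\sqrt n}+\int_{\{t:\,z(s,t)\in\Delta\}}\frac{|\sin\theta(s,t)|}{(1+d_{st})^4}\,dt.
\]
The perimeter of convex regions is monotone under inclusion, so the part of $\partial\Omega$ in a ball of radius $u$ has length at most $2\pi u$. Therefore
\begin{equation}\label{ahl}
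\int_0^L(1+d_{st})^{-2}\,dt\le C,
\end{equation}
and in particular $\beta\le C$.

\begin{lem}\label{geo}
$i)$ $\int_0^L\beta(s)\,ds\le C$.

$ii)$ For $0<u\le n^{1/20}$, the set of $s$ such that $|\theta(s,t)|>\pi/3$ at some point within arc length $u$ of $\gamma(s)$ has measure at most $Cu$.

$iii)$ In the chart at $s$,
\[
\int_\Delta|I_\Omega-I_{S_{r(s)}}|\,\Big(1+\frac{|y|}{|z|^2}\Big)\frac{dx\,dy}{(1+|z|)^6}\le C\beta(s).
\]
\end{lem}

\begin{proof}
Let $\tilde\gamma$ be a closed convex curve in the plane, parametrized by arc length, and let $\tilde\theta(s,t)$ be the angle between its tangents at $s$ and $t$. The Lipschitz map $(s,t)\mapsto\tilde\gamma(s)-\tilde\gamma(t)$ has Jacobian $|\sin\tilde\theta|$. The length of the chords with a given direction is a concave function of their position, so almost every vector has at most two preimages. The area formula gives
\begin{equation}\label{two}
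\iint\frac{|\sin\tilde\theta(s,t)|}{(1+|\tilde\gamma(s)-\tilde\gamma(t)|)^4}\,ds\,dt\le2\int_{\mathbb C}\frac{dx\,dy}{(1+|z|)^4}.
\end{equation}

On the sphere, the pairs with $d_{st}\ge\sqrt n/10$ contribute at most $CL^2/n^2$ to $i)$. A bounded number of caps of radius $\sqrt n/4$ can be chosen so that each remaining pair lies in one of them. In the gnomonic chart of such a cap, the part of $\partial\Omega$ in the cap lies on a closed convex curve. Near the pair, the transition to the chart at $s$ has bounded derivative, bounded inverse derivative, and second derivative $O(n^{-1/2})$. Hence
\[
|\sin\theta|\le C\big(|\sin\tilde\theta|+d_{st}/\sqrt n\big),\qquad |\theta|\le C\big(|\tilde\theta|+d_{st}/\sqrt n\big).
\]
The first bound, \eqref{two} and \eqref{ahl} give $i)$. If $s$ is as in $ii)$, the second bound shows that the tangent of one of these planar curves turns by at least $c$ within arc length $Cu$ of $\gamma(s)$. Each curve has total turn $2\pi$, so $ii)$ follows by Fubini's theorem.

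As to $iii)$, $\Omega$ meets the imaginary axis in $\{0\le y\le\hat r\}$, where $\hat r\in[r(s),\infty]$. If $I_\Omega(z)\ne I_{S_{\hat r}}(z)$, the horizontal segment from $iy$ to $z$ contains a boundary point $z'=z(s,t)$. The integral of the weight in $iii)$ over the points of this horizontal line with $|z|\ge|z'|$ is at most $C(1+|z'|)^{-5}$. Moreover, $|dy|\le C|\sin\theta(s,t)|\,dt$ along the boundary. This proves $iii)$ with $\hat r$ in place of $r=r(s)$. Changing $\hat r$ to $r$ costs at most $C\int_r^{\hat r}(1+y)^{-5}dy\le C/n$, because $\hat r-r\le Cr^3/n$ when $r\le\sqrt n/2$.
\end{proof}

Choose unit multiples $k(s)$ of $k_{\gamma(s)}$ which are Lipschitz in $s\in[0,L]$ and satisfy $\langle k'(s),k(s)\rangle=0$. Let $V_s$ represent $R_s$, with $V_se_0=k(s)$. Then $T_s=V_s^*TV_s$ is the operator of the region $R_s^{-1}\Omega$, and $TV_s=V_sT_s$.

\begin{lem}\label{local}
Let $r=r(s)$, $m\ge0$ and $F\in C_c^\infty(\mathbb R)$. Then
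\begin{align}
\|(T_s^j-G_r^j)v\|_m&\le C\beta(s)\|v\|_{m+7j},\qquad j=1,2,\label{loc1}\\
\|(F(T_s)-F(G_r))v\|&\le C\beta(s)\|v\|_7 .\label{loc2}
\end{align}
\end{lem}

\begin{proof}
We compare the integral which defines $T_sv$ with \eqref{strip}. By \eqref{coh}, the integrands have $m$th norm at most $C(1+u)^{-7}\|v\|_{m+7}$ at distance $u$ from the origin. Thus restricting both integrals to $\Delta$, and using the Euclidean area there, costs at most $Cn^{-1}\|v\|_{m+7}$. By Lemma \ref{contr}, replacing $k_z$ by $k_z^0$ changes the integrand by at most $Cn^{-1/2}(1+|z|)^{-5}\|v\|_{m+7}$. Finally, Lemma \ref{geo} $iii)$ allows us to replace $\Omega$ by $S_r$. This is \eqref{loc1} for $j=1$.

The derivatives of $G_r$ are bounded uniformly in $r$, so $G_r$ is bounded in each norm. Hence the case $j=2$ follows from $T_s^2-G_r^2=T_s(T_s-G_r)+(T_s-G_r)G_r$. Moreover, $\|e^{iuG_r}v\|_7\le C(1+|u|)^7\|v\|_7$, and Duhamel's formula yields
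\[
\|(e^{iuT_s}-e^{iuG_r})v\|\le C\beta(s)(1+|u|)^8\|v\|_7.
\]
Integrating against the Fourier transform of $F$ gives \eqref{loc2}.
\end{proof}

\begin{lem}\label{trace}
If $F\in C^\infty[0,1]$ and $F(0)=F(1)=0$, then
\[
\Big|\tr F(T)-\frac1{4\pi}\int_0^L\!\!\int_{\mathbb R}F(G_{r(s)}(\xi))\,d\xi\,ds\Big|\le C,
\]
where $C$ depends only on bounds for finitely many derivatives of $F$.
\end{lem}

\begin{proof}
Write $F(t)=t(1-t)F_1(t)$ on $[0,1]$, with $F_1\in C_c^\infty(\mathbb R)$. Then
\[
\tr F(T)=\frac1{\pi^2}\int_\Omega\int_{M\setminus\Omega}\langle k_w,k_{w'}\rangle\langle F_1(T)k_{w'},k_w\rangle\,dw'\,dw.
\]
By convexity, for almost every pair the shortest arc from $w$ to $w'$ crosses the boundary at exactly one point $\gamma(s)$. Let $\vartheta\in(0,\pi)$ be the crossing angle, and let $u,u'$ be the distances of $w,w'$ from that point. The classical densities for pairs of points and for geodesics (Santal\'o, 1976) give
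\[
dw\,dw'=\frac{\sqrt n}2\sin\frac{2(u+u')}{\sqrt n}\,\sin\vartheta\,du\,du'\,d\vartheta\,ds .
\]
The only constraints are $w\in\Omega$ and $u+u'<\pi\sqrt n/2$, since $w'$ lies beyond a supporting great circle. Thus $\tr F(T)=\int_0^L\Lambda(s)\,ds$, where $\Lambda(s)$ is the integral over $(u,u',\vartheta)$.

We compute $\Lambda(s)$ in the chart at $s$. Its planar counterpart, with $z=ue^{i\vartheta}$ and $z'=-u'e^{i\vartheta}$, is
\[
\Lambda^0(r)=\frac1{\pi^2}\iiint I_{S_r}(z)\langle k^0_z,k^0_{z'}\rangle\langle F_1(G_r)k^0_{z'},k^0_z\rangle(u+u')\sin\vartheta\,du\,du'\,d\vartheta .
\]
In both integrals the first inner product is at most $e^{-(u+u')^2/4}$ in modulus. Hence, by Lemma \ref{contr}, passing to the planar density and to the vectors $k^0$ costs $O(n^{-1/2})$. Replacing $F_1(T_s)$ by $F_1(G_{r(s)})$ costs $O(\beta(s))$ by \eqref{loc2}. Replacing $\Omega$ by $S_{r(s)}$ also costs $O(\beta(s))$, by Lemma \ref{geo} $iii)$ and the identity $\sin\vartheta\,du\,d\vartheta=y|z|^{-2}dx\,dy$. So $|\Lambda(s)-\Lambda^0(r(s))|\le C\beta(s)$.

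Finally, apply the same parametrization to the pairs $z\in S_r$, $z'\notin S_r$, per unit length of the strip. The two sides contribute equally, so that
\[
2\Lambda^0(r)=\frac1\pi\int_0^r\langle F_1(G_r)(1-G_r)k^0_{iy},k^0_{iy}\rangle\,dy=\frac1{2\pi}\int_{\mathbb R}F(G_r(\xi))\,d\xi .
\]
Lemma \ref{geo} $i)$ completes the proof.
\end{proof}

\begin{lem}\label{count}
For each $\varepsilon\in(0,1/2)$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $\alpha\in[\varepsilon,1-\varepsilon]$, and let $a,b\in[\alpha-2\delta,\alpha+2\delta]$ with $b-a\ge\delta$. Then
\[
N_a-N_b\ge\frac1{2\pi}\int_{\{r(s)\ge r_\alpha+\varepsilon\}}\big(x_a(r(s))-x_b(r(s))\big)\,ds-C,
\]
where $C$ depends only on $\varepsilon$ and $\delta$.
\end{lem}

\begin{proof}
Put $Q(t)=(t-a)(b-t)$. It suffices to find a subspace of the required dimension on which the quadratic form of $Q(T)$ is positive definite.

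\emph{Step 1: wave packets.} Let $r_1=r_\alpha+\varepsilon/2$ and $r_2=r_\alpha+\varepsilon$. By compactness there is $\eta=\eta(\varepsilon)>0$ such that $x_\alpha(r)\ge-r+3\eta$ for $r\ge r_1$. Choose $\delta_0<\varepsilon/4$ so small that $x_a(r)$ and $x_b(r)$ are within $\eta/4$ of $x_\alpha(r)$ for all $r\in[r_1,\infty]$. Write $x_a(r)=\mu+h$ and $x_b(r)=\mu-h$. Then $\mu\ge-r+2\eta$ and, since $|G_r'|\le1/2$, we have $\delta\le h\le\eta/4$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with support in $[-\eta,\eta]$ and equal to $1$ on $[-\eta/2,\eta/2]$. For $r\in[r_1,\infty]$ define
\[
g^{(r)}(\xi)=\chi(\xi-\mu)\Big(\frac{h^2-(\xi-\mu)^2}{Q(G_r(\xi))}\Big)^{1/2}.
\]
The interval $[\mu-\eta,\mu+\eta]$ lies in a fixed compact set and in $[-r+\eta,\infty)$, so $-G_r'\ge c$ on it. There the fraction is the reciprocal of a product of two averages of $-G_r'$. Hence $g^{(r)}$ is smooth, and it is bounded in each norm $\|\cdot\|_m$.

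We use $\rho(r)=1-\Phi(\sqrt2\,r)$ as a parameter in place of $r$. For $\xi$ in a compact set and each $j$, we have $|\partial_r\partial_\xi^jG_r|\le C|\rho'(r)|$. Therefore $\mu$, $h$, $g^{(r)}$ and $Q(G_r)g^{(r)}$ are Lipschitz functions of $\rho$, the last two in each norm.

\emph{Step 2: a regularized width.} Consider the Lipschitz function
\[
\sigma(s)=\tfrac12-\langle Tk(s),k(s)\rangle=\tfrac12-\langle T_se_0,e_0\rangle .
\]
It satisfies $|\sigma'(s)|\le2|\mathrm{Re}\langle T_se_0,e_1\rangle|$. Now $\langle G_re_0,e_0\rangle=\frac12-\rho(r)$ and $\mathrm{Re}\langle G_re_0,e_1\rangle=0$. So \eqref{loc1} gives
\begin{equation}\label{bv}
|\sigma(s)-\rho(r(s))|+|\sigma'(s)|\le C\beta(s).
\end{equation}
In particular the total variation of $\sigma$ is at most $C$. By the coarea formula there is $\tau$, with $\frac12(\rho(r_1)+\rho(r_2))<\tau<\rho(r_1)$, such that
\[
A=\{s\in(0,L):\sigma(s)<\tau\}
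\]
consists of at most $C$ intervals. If $r(s)\ge r_2$ and $s\notin A$, then $\beta(s)\ge c$. Hence these $s$ form a set of measure at most $C$.

Define $\bar r(s)\in[r_1,\infty]$ by letting $\rho(\bar r(s))$ be the point of $[0,\rho(r_1)]$ nearest to $\sigma(s)$. Let $\mu(s)$, $h(s)$ and $g_s$ be the objects of Step 1 for $r=\bar r(s)$, and let $\tilde g_s=Q(G_{\bar r(s)})g_s$. Then $|\mu'|+|h'|\le C\beta$. By \eqref{loc1} and \eqref{bv},
\begin{equation}\label{quasi}
\|Q(T_s)g_s-\tilde g_s\|_m\le C\beta(s),\qquad s\in A,\quad m\ge0.
\end{equation}
The supports of the $g_s$ stay in a compact set. So \eqref{bv} also shows that, for a small enough constant $c_0$,
\begin{equation}\label{supp}
\operatorname{supp}g_s\subset[-r(s)+\eta/2,\infty)\qquad\text{if }s\in A\text{ and }\beta(s)<c_0.
\end{equation}

\emph{Step 3: two kernels.} Let $\kappa(s)=(\eta^2/4-h(s)^2)^{1/2}$. For $s,t\in A$, put
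\begin{align*}
K(s,t)&=\langle Q(T)V_tg_t,V_sg_s\rangle,\\
K_0(s,t)&=e^{i\int_t^s\mu}\int_{\mathbb R}e^{i(s-t)u}\chi(u)^2\big(\eta^2/4-u^2-\kappa(s)\kappa(t)\big)\,du .
\end{align*}
We claim that
\begin{equation}\label{claim}
\int_A\int_A|K-K_0|\,ds\,dt\le C.
\end{equation}

For every $m$ we have $|K|\le C(1+d_{st})^{-m}$, by \eqref{decay} and \eqref{quasi}, and also $|K_0|\le C(1+|s-t|)^{-m}$. Write $z=z(s,t)$ and $\theta=\theta(s,t)$. Call a pair \emph{local} if $z$ is defined and $|z|\le n^{1/20}$. Call it \emph{adjacent} if, in addition, $|\theta(s,t')|\le\pi/3$ for all $t'$ between $s$ and $t$, including $t$. The integral of $|K|$ over the nonlocal pairs is bounded. By Lemma \ref{geo} $ii)$, so is the integral of $|K_0|$ over the nonadjacent pairs.

For a local pair, $V_s^*V_t=e^{i\omega}D_n(z)E(\theta')$, where $\omega$ is real and $\theta'=\theta+O(|z|^2/n)$. Put
\[
\Gamma(z,\theta)=\langle D(z)E(\theta)\tilde g_t,g_s\rangle .
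\]
By \eqref{schr}, $\Gamma$ and its first derivatives are $O((1+|z|)^{-m})$ for every $m$. By \eqref{quasi}, \eqref{decay} and Lemma \ref{contr},
\[
K(s,t)=e^{i\omega}\Gamma(z,\theta)+O\big(\beta(t)(1+d_{st})^{-4}\big)+O(n^{-4/5}).
\]
The local pairs have measure $O(n^{11/20})$, so both errors have bounded integral. There are three kinds of local pairs.

$a)$ \emph{Adjacent pairs.} The arc from $s$ to $t$ is a convex graph over the real axis, with slope at most $2|\sin\theta|$ in absolute value. Hence
\[
|z-(t-s)|\le C|z||\sin\theta|+C|z|^3/n.
\]
The condition $\langle k',k\rangle=0$ gives $\omega=(n-1)\int\mathrm{Im}(\bar\zeta\,d\zeta)/(1+|\zeta|^2)$, the integral being along the image of this arc under $R_s^{-1}$. So $|\omega|\le C|z|^2|\sin\theta|$. The segment from $z$ to $t-s$ stays at distance at least $c|z|$ from $0$, and therefore
\[
|e^{i\omega}\Gamma(z,\theta)-\Gamma(t-s,0)|\le C(|\sin\theta|+1/n)(1+|z|)^{-4}.
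\]
Next, $\Gamma(t-s,0)=\int e^{i(s-t)\xi}\tilde g_tg_s\,d\xi$. If $\bar r$ is constant between $s$ and $t$, this equals $K_0(s,t)$ by the definition of $g^{(r)}$. In general, the Lipschitz bounds of Step 1 and \eqref{bv} give
\[
|\Gamma(t-s,0)-K_0(s,t)|\le C(1+|s-t|)^{-3}\Big|\int_t^s\beta\Big| .
\]
Both right-hand sides have bounded integral by Lemma \ref{geo} $i)$.

$b)$ \emph{Nonadjacent pairs with $|\theta|\le\pi/3$.} The two points are again joined by a convex graph of length at most $Cd_{st}$. This graph is not the arc between the parameters $s$ and $t$, so it contains $\gamma(0)$. Thus both points are within arc length $Cd_{st}$ of $\gamma(0)$, and the integral of $|K|$ over these pairs is bounded.

$c)$ \emph{Pairs with $|\theta|>\pi/3$.} It suffices to prove that
\begin{equation}\label{far}
|\Gamma(z,\theta)|\le C\big(|\sin\theta|+\beta(s)+\beta(t)\big)(1+|z|)^{-4}.
\end{equation}
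This follows from the decay of $\Gamma$ unless $(1+|z|)|\sin\theta|+\beta(s)+\beta(t)<c_0$. In that case $\theta$ is within $C|\sin\theta|$ of $\pm\pi$, so it is enough to show that $\Gamma(z,\pi)=0$.

The normal chord at $\gamma(s)$ does not cross the supporting line at $\gamma(t)$, whence $r(s)\le y+|x\tan\theta|$. The normal chord at $\gamma(t)$ makes an angle $O(|\sin\theta|+|z|^2/n)$ with the vertical, and it does not cross the real axis. Thus both $r(s)$ and $r(t)$ are at most $y+\eta/4$, if $c_0$ is small and $n$ is large. By \eqref{schr},
\[
\Gamma(z,\pi)=\int e^{-ix(\xi+y)}\,\tilde g_t(-\xi-2y)\,g_s(\xi)\,d\xi .
\]
By \eqref{supp}, the last factor vanishes unless $\xi>-y$, and the preceding one vanishes unless $\xi<-y$. This proves \eqref{far}, and hence \eqref{claim}.

\emph{Step 4: counting.} For $Y\in H_0^1(A)$, put
\[
JY=\int_AY(t)\,e^{i\int_0^t\mu}\,V_tg_t\,dt\in\mathbb C^n .
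\]
We have $\chi(u)^2(\eta^2/4-u^2)\ge\eta^2/4-u^2$ and $\chi(u)^2\le1$ for all $u$. If $K$ is replaced by $K_0$ in $\langle Q(T)JY,JY\rangle$, Plancherel's theorem therefore gives the lower bound
\[
2\pi\int_A\big((\eta^2/4-\kappa^2)|Y|^2-|Y'|^2\big)=2\pi\int_A\big(h^2|Y|^2-|Y'|^2\big).
\]
Let $W(s)=\frac1{4\pi}\int_A(|K-K_0|(s,t)+|K-K_0|(t,s))\,dt$. Then $\int_AW\le C$ by \eqref{claim}, and
\begin{equation}\label{form}
\langle Q(T)JY,JY\rangle\ge2\pi\int_A\big((h^2-W)|Y|^2-|Y'|^2\big).
\end{equation}

On a component of $A$, take a nonzero real solution of $Y''+(h^2-W)Y=0$ which vanishes at the left end. The Pr\"ufer substitution $Y=\varrho\sin\vartheta$, $Y'=h\varrho\cos\vartheta$ gives
\[
\vartheta'=h-\frac Wh\sin^2\vartheta+\frac{h'}h\sin\vartheta\cos\vartheta\ge h-C(W+\beta).
\]
By Sturm's oscillation theorem, the number of interior zeros of $Y$ is the number of negative Dirichlet eigenvalues of $-d^2/ds^2-h^2+W$ on that component. Summing over the components, we find that the right-hand side of \eqref{form} is positive definite on a space of dimension at least $\frac1\pi\int_Ah-C$. By \eqref{form}, $J$ is injective on this space and $Q(T)$ is positive definite on its image. Thus
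\[
N_a-N_b\ge\frac1\pi\int_Ah(s)\,ds-C.
\]
If $s\in A$ and $r(s)\ge r_2$, then $2h(s)=x_a(r(s))-x_b(r(s))+O(\beta(s))$ by \eqref{bv}. Since $\{r\ge r_2\}\setminus A$ has bounded measure, the lemma is proved.
\end{proof}

\section{Proof of the median inequality}

We begin with Theorem \ref{quant}. Since $N_\alpha\le n$, $L\le\pi\sqrt n$ and $x_\alpha$ is bounded in terms of $\varepsilon$, we may assume that $n$ is large. Put
\[
\mathcal E_a=N_a-np-\frac1{2\pi}\int_0^Lx_a(r(s))\,ds .
\]
By continuity we can fix $\delta\le\delta_0$, depending only on $\varepsilon$, such that for $a,b$ as in Lemma \ref{count} the difference $x_a(r)-x_b(r)$ vanishes when $r\le r_\alpha-\varepsilon$ and is at most $\varepsilon$ when $r\le r_\alpha+\varepsilon$. Lemma \ref{count} then gives
\begin{equation}\label{mono}
\mathcal E_b\le\mathcal E_a+C+\varepsilon\ell .
\end{equation}

Let $\psi$ be a smooth probability density with support in $[\delta,2\delta]$, and let
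\[
F_\pm(t)=\int I_{\{t>\alpha\pm u\}}\psi(u)\,du-t.
\]
Then $\tr F_\pm(T)=\int N_{\alpha\pm u}\psi(u)\,du-np$. The set $\{G_r>a\}$ has length $2(x_a(r)+r)$, and $\int G_r\,d\xi=2r$. Hence $\int F_\pm(G_r)\,d\xi=2\int x_{\alpha\pm u}(r)\psi(u)\,du$, and Lemma \ref{trace} reads
\[
\Big|\int\mathcal E_{\alpha\pm u}\,\psi(u)\,du\Big|\le C.
\]
Now apply \eqref{mono} with $(a,b)=(\alpha-u,\alpha)$ and with $(a,b)=(\alpha,\alpha+u)$, and integrate against $\psi$. This gives $|\mathcal E_\alpha|\le C+\varepsilon\ell$, which is Theorem \ref{quant}.

\medskip
We turn to Theorem \ref{main}. Let $\alpha=\Phi(t)$ with $0\le t\le1/4$, so that $r_\alpha>2/3$. Since $G_r(-t)<\alpha$, we have $x_\alpha(r)<-t$ for $r>r_\alpha$. Thus $x_\alpha(r)\le-t\min(r,1)$ for all $r$. Moreover, $x_\alpha(r_\alpha)=-r_\alpha<-2/3$. So there is an absolute $\varepsilon\in(0,1/4)$ such that $x_\alpha(r)\le-t-2\pi\varepsilon$ whenever $|r-r_\alpha|<\varepsilon$. With this choice the term $\varepsilon\ell$ in Theorem \ref{quant} is absorbed by the integral, and
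\begin{equation}\label{final}
N_{\Phi(t)}\le np+C-\frac t{2\pi}\int_0^L\min(r(s),1)\,ds .
\end{equation}
The case $t=0$ is $i)$.

In $ii)$ we may assume that $np$ is large. Since $\int G_r(1-G_r)\,d\xi\le C\min(r,1)$, Lemma \ref{trace} gives
\[
\tr(T-T^2)\le C\int_0^L\min(r(s),1)\,ds+C.
\]
By \eqref{coh}, $\tr T^2$ is the integral over $\Omega\times\Omega$ of a decreasing function of the distance. Among sets of given area, such an integral is largest for a cap (Baernstein and Taylor, 1976). For the cap, $\tr(T-T^2)=\frac12E|B-B'|$, where $B$ and $B'$ are independent copies of $B(n,p)$. As $p\le1/2$, comparison of the second and fourth moments shows that this is at least $c\sqrt{np}$. Hence the integral in \eqref{final} is at least $c\sqrt{np}$. Taking $t=C'/\sqrt{np}$ with $C'$ large, we get $N_{\Phi(t)}\le np$. Therefore $P(B(n,\Omega)\le np)\ge1-\Phi(t)$, and $ii)$ follows.

\medskip
For Corollary \ref{cor} $i)$, let $\Omega^0\subset\mathbb C$ be bounded and convex. We may assume that it is closed and has nonempty interior. Its localization operator is $T^0=\frac1\pi\int_{\Omega^0}\langle\,\cdot\,,k_z^0\rangle k_z^0\,dx\,dy$. Let $\Omega\subset M$ be the convex region with gnomonic image $\Omega^0$. As $n\to\infty$, we have $np\to\tr T^0$, and $T\to T^0$ in norm by Lemma \ref{contr}. For large $n$, $T$ thus has at least as many eigenvalues above $1/2$ as $T^0$, and Theorem \ref{main} applies.

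For Corollary \ref{cor} $ii)$, note that the boundary of a fixed convex region is locally a Lipschitz graph. So there is a constant $C_1$, depending on the region but not on $n$, such that boundary points at distance at most $u$ are joined by a boundary arc of length at most $C_1u$. If $r(s)\le u$, such an arc starts at $0$ and returns to the imaginary axis in the chart at $s$. Hence $|\theta|>\pi/3$ somewhere on it. By Lemma \ref{geo} $ii)$, the set $\{r\le u\}$ has measure $O(u)$ for $C_1u\le n^{1/20}$. It follows that $\ell$ and $\int_0^Le^{-r(s)}ds$ are bounded. Since $|x_\alpha(r)-x_\alpha(\infty)|\le Ce^{-r}$, the assertion follows from Theorem \ref{quant}.

\medskip
Finally, we give the examples announced in the Introduction. Let $\Omega$ be a lune of small fixed maximal width $u$, so that $np=u\sqrt n/\pi$. By Schur's test and \eqref{coh},
\[
\lambda_1\le\sup_w\frac1\pi\int_\Omega e^{-d(w,w')^2/4}\,dw'\le Cu<\frac14 .
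\]
The median is then $0$, so no bound $N_{1/2}\ge np-C$ holds for all convex regions. The complement of the lune has eigenvalues $1-\lambda_k$. Its law has mean $n-u\sqrt n/\pi$ and gives mass more than $3/4$ to the value $n$. Thus both parts of Theorem \ref{main} fail for it when $n$ is large.

Our argument does not give the best constant in Theorem \ref{main}. In particular, we do not know whether Neumann's inequality $P(B(n,\Omega)\le m)>1/2$ holds exactly for every convex region with integer mean $m$.

\end{document}
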